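# A short proof of the scalarization criterion for nonempty bounded solution sets of pseudomonotone set-valued vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Preechasilp and Wangkeeree (2016) used linear scalarization to characterize when a set-valued weak vector equilibrium problem has a nonempty bounded solution set. Their setting is a reflexive Banach space, a closed convex constraint set whose barrier cone has interior points, and a scalarly pseudomonotone bifunction satisfying convexity and semicontinuity conditions. We give a short self-contained proof. The usual connectedness argument is replaced by one application of the KKM lemma, in which the scalarizing functional depends on the point.

The published statement needs a correction. Under its printed hypotheses, we prove its recession criterion and its scalarization criterion with the dual scalar problems. We prove the criterion with the primal scalar problems under a scalar closedness condition that the original proof also uses. An example shows that, without this condition, the primal criterion fails in both directions.

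**Keywords:** Vector equilibrium problem, Scalarization, Pseudomonotone mapping, Barrier cone, KKM lemma

## Background

Consider a nonempty closed convex set $K$ in a real reflexive Banach space $X$, and a real normed space $Y\neq\{0\}$ ordered by a closed convex pointed cone $C$ with interior points. For $F:K\times K\to 2^Y\setminus\{\varnothing\}$, the generalized weak vector equilibrium problem asks for $\bar x\in K$ with

$$F(\bar x,y)\cap(-\operatorname{int}C)=\varnothing\quad\text{for all }y\in K. \tag{GWVEP}$$

When $K$ is unbounded, one wants to know whether the solution set is nonempty and bounded. Recession methods for this question were developed by Flores-Bazán and Flores-Bazán (2003), Ansari and Flores-Bazán (2006), Sadeqi and Alizadeh (2011) and Zhong et al. (2011).

A second approach reduces the question to scalar problems. It was used by Deng (1998) for convex vector optimization, and by Huang et al. (2014) and Fan et al. (2015) for vector variational inequalities. For (GWVEP), Preechasilp and Wangkeeree (2016, Theorems 3 and 4) state that the solution set is nonempty and bounded exactly when this holds for every linear scalarization, and exactly when all the scalar recession cones are trivial.

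The hard step is to pass from the vector problem to every scalarization. In that paper, a four-way characterization is first established and transferred to the scalar problems. The set of functionals with nonempty bounded solution set is then shown to be open and closed in a connected base of the dual cone. Hieu (2018, Theorem 4.2) also uses an open-and-closed argument, for continuous monotone variational inequalities in $\mathbb R^n$, relying on a stability theorem for scalar problems.

Our aim is to obtain this step directly. Suppose that the solution set is bounded and that the scalar problem for one functional $\xi_0$ is solvable. Given another functional $\xi$, we solve a single truncated problem whose weight is $\xi$ on the solution set and $\xi_0$ on the truncating hyperplane. Its solution cannot lie on that hyperplane. It therefore solves (GWVEP), and so its weight is $\xi$. No scalar existence theory, stability result or open-and-closed argument is needed.

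Replacing a homotopy parameter by a cut-off function of the point is a classical device from the proof of the topological transversality theorem (see Granas and Dugundji 2003). We have not seen it applied to the present criterion. The other ingredients are known, and we prove them in the form needed:

- the affine bound behind the well-positioned sets of Adly et al. (2004);
- scalarization by separation, as in Preechasilp and Wangkeeree (2016, Lemma 7);
- the segment argument of Minty (1962), and the use of the KKM lemma for pseudomonotone bifunctions, as in Bianchi and Schaible (1996);
- the recession argument of the papers cited above.

One point must be corrected. The proof of Corollary 2 in Preechasilp and Wangkeeree (2016) assumes that their closedness hypothesis $(F_3)$ passes from $F$ to its scalarizations. It need not, and their Theorem 3 is false as printed. Theorem 1 below proves that theorem with the scalar condition made explicit, and also gives a version valid under exactly the printed hypotheses.

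The "Preliminaries" section fixes notation and gives two tools. The "Characterization of nonemptiness and boundedness of the solution set" section contains the proof and the counterexample.

## Preliminaries

The objects $X,Y,C,K,F$ are as above. The barrier cone and recession cone of $K$ are

$$\operatorname{barr}K=\{p\in X^*:\sup\nolimits_K p<\infty\},\qquad K_\infty=\{d\in X:K+td\subseteq K\text{ for all }t>0\}.$$

**We assume throughout that $\operatorname{int}(\operatorname{barr}K)\ne\varnothing$.**

Fix $e\in\operatorname{int}C$ and put

$$C^{*0}=\{\xi\in Y^*:\xi\ge0\text{ on }C,\ \xi(e)=1\}.$$

This set is nonempty, convex and weak\* closed, and its elements are positive on $\operatorname{int}C$. If $C$ contains the closed ball of radius $\delta$ about $e$, then $\|\xi\|\le1/\delta$ on $C^{*0}$. Hence $C^{*0}$ is bounded and weak\* compact.

We write $\xi F(x,y)\ge0$ if $\xi(z)\ge0$ for every $z\in F(x,y)$, and similarly for $\le$. Let $S_W^P$ be the solution set of (GWVEP). For $\xi\in C^{*0}$, define the primal and dual scalar solution sets and the scalar recession cone by

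$$\begin{aligned}
S_\xi^P&=\{x\in K:\xi F(x,y)\ge0\text{ for all }y\in K\},\\
S_\xi^D&=\{x\in K:\xi F(y,x)\le0\text{ for all }y\in K\},\\
R_1^\xi&=\{d\in K_\infty:\xi F(y,y+td)\le0\text{ for all }y\in K,\ t>0\}.
\end{aligned}$$

**Definition 1** A map $T:K\to2^Y\setminus\{\varnothing\}$ is

(i) *$C$-convex* if, whenever $x=tx_1+(1-t)x_2$ with $x_1,x_2\in K$ and $t\in[0,1]$,
$$tT(x_1)+(1-t)T(x_2)\subseteq T(x)+C\quad\text{and}\quad T(x)\subseteq tT(x_1)+(1-t)T(x_2)-C;$$

(ii) *weakly lower semicontinuous* if, whenever $x_n\rightharpoonup x$ in $K$ and $z\in T(x)$, there are $z_n\in T(x_n)$ with $\|z_n-z\|\to0$.

These are the notions of Preechasilp and Wangkeeree (2016, Definition 1 and Proposition 1(ii)). Apart from textbook functional analysis, the only result we quote is the KKM lemma.

**Lemma 1** (Fan 1961) *Let $M$ be a nonempty subset of a Hausdorff topological vector space, and let $G(y)$, $y\in M$, be compact subsets of that space. If $\operatorname{conv}\{y_1,\dots,y_m\}\subseteq\bigcup_iG(y_i)$ for all $y_1,\dots,y_m\in M$, then $\bigcap_{y\in M}G(y)\ne\varnothing$.*

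**Lemma 2** *There is a continuous affine function $h:X\to\mathbb R$ with $\|x\|\le h(x)$ for all $x\in K$.*

*Proof* Take $p\in\operatorname{int}(\operatorname{barr}K)$ and put $a(x)=1+\sup_Kp-p(x)$, so that $a\ge1$ on $K$. Given $q\in X^*$, choose $\varepsilon>0$ with $p+\varepsilon q\in\operatorname{barr}K$. Then $\varepsilon q-a$ is bounded above on $K$, and hence so is $q/a$. As $q$ is arbitrary, the set $\{x/a(x):x\in K\}$ is weakly bounded. By the uniform boundedness principle it has a norm bound $L>0$. Take $h=La$. □

We fix this $h$ and write $K_r=\{x\in K:h(x)\le r\}$. Each $K_r$ is closed, convex and bounded.

## Characterization of nonemptiness and boundedness of the solution set

**Assumption 1** The map $F$ satisfies the following four conditions.

- $(F_0)$ $F(x,x)=\{0\}$ for all $x\in K$.
- $(F_1^\xi)$ For all $\xi\in C^{*0}$ and $x,y\in K$, $\xi F(x,y)\ge0$ implies $\xi F(y,x)\le0$.
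- $(F_2)$ Each $F(x,\cdot)$ is $C$-convex.
- $(F_4)$ Each $F(x,\cdot)$ is weakly lower semicontinuous.

It also satisfies **at least one** of the following two conditions.

- $(F_3)$ For all $x,y\in K$, the set $\{u\in[x,y]:F(u,y)\cap(-\operatorname{int}C)=\varnothing\}$ is closed.
- $(F_3^\xi)$ For all $\xi\in C^{*0}$ and $x,y\in K$, the set $\{u\in[x,y]:\xi F(u,y)\ge0\}$ is closed.

With $(F_3)$, these are the printed hypotheses of Preechasilp and Wangkeeree (2016, Theorems 3 and 4), except that we impose no compactness condition on $C^{*0}$. Condition $(F_3^\xi)$ is $(F_3)$ for the scalarized maps. Both conditions hold if each $F(\cdot,y)$ is lower semicontinuous on segments.

Assumption 1 is in force in Lemmas 3–6. By $(F_0)$ and the first inclusion in Definition 1(i), every convex combination of points of $K$ satisfies

$$x=\sum_it_iy_i\quad\Longrightarrow\quad\sum_it_iF(x,y_i)\subseteq F(x,x)+C=C. \tag{1}$$

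We work with the sets

$$H_\xi(y)=\{x\in K:\xi F(y,x)\le0\},$$

for which $S_\xi^D=\bigcap_{y\in K}H_\xi(y)$.

**Lemma 3** *Let $y\in K$.*

(a) *For each $\xi\in C^{*0}$, the set $H_\xi(y)$ is convex and contains $y$.*

(b) *If $\xi_n\in C^{*0}$, $x_n\in H_{\xi_n}(y)$ and $x_n\rightharpoonup x$, then $x\in H_\xi(y)$ for every weak\* cluster point $\xi$ of $(\xi_n)$.*

*Proof* Part (a) follows from the second inclusion in Definition 1(i) and $(F_0)$. In (b), $x\in K$ because $K$ is weakly closed. Given $z\in F(y,x)$, use $(F_4)$ to choose $z_n\in F(y,x_n)$ with $z_n\to z$. Then $\xi_n(z)\le\xi_n(z-z_n)\to0$, since $C^{*0}$ is bounded. Hence $\xi(z)\le0$. □

**Lemma 4** *Every $x\in S_W^P$ belongs to $S_\xi^D$ for some $\xi\in C^{*0}$.*

*Proof* The set $F(x,K)+C$ is convex by $(F_2)$, and it misses the open convex cone $-\operatorname{int}C$. Separation gives a nonzero $\xi\in Y^*$ that is nonnegative on $F(x,K)+C$ and on $C$. Normalize it so that $\xi(e)=1$. Then $x\in S_\xi^P$, and $(F_1^\xi)$ gives $x\in S_\xi^D$. □

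The next lemma says that a solution of a truncated problem is a global solution unless it lies on the truncating hyperplane.

**Lemma 5** *Let $\xi\in C^{*0}$ and $x\in K$. Suppose that $h(x)<r$ and $x\in H_\xi(y)$ for all $y\in K_r$. Then $x\in S_\xi^D\cap S_W^P$. If $(F_3^\xi)$ holds, then also $x\in S_\xi^P$.*

*Proof* Fix $y\in K$. For small $t>0$, the point $y_t=(1-t)x+ty$ lies in $K_r$, so $\xi F(y_t,x)\le0$. By (1), $(1-t)F(y_t,x)+tF(y_t,y)\subseteq C$. Hence

$$\xi F(y_t,y)\ge0\quad\text{for all small }t>0. \tag{2}$$

By $(F_1^\xi)$ we have $y_t\in H_\xi(y)$, and Lemma 3(b) gives $x\in H_\xi(y)$. Thus $x\in S_\xi^D$.

Under $(F_3)$, note that $F(y_t,y)$ misses $-\operatorname{int}C$ by (2). Letting $t\to0$ gives $x\in S_W^P$. Under $(F_3^\xi)$, letting $t\to0$ in (2) gives $x\in S_\xi^P\subseteq S_W^P$. □

Lemma 5 applies to any $x\in S_\xi^D$, with any $r>h(x)$. Together with $(F_1^\xi)$, this gives

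$$S_\xi^P\subseteq S_\xi^D\subseteq S_W^P,\qquad\text{and}\qquad S_\xi^P=S_\xi^D\ \text{ under }(F_3^\xi). \tag{3}$$

We now solve the truncated problem with a weight that depends on the point.

**Lemma 6** *Let $K_r\ne\varnothing$, and let $w:K_r\to C^{*0}$ be continuous from the weak topology to the norm topology. Then some $\bar x\in K_r$ satisfies $\bar x\in H_{w(\bar x)}(y)$ for all $y\in K_r$.*

*Proof* For $y\in K_r$, put $G(y)=\{x\in K_r:x\in H_{w(x)}(y)\}$. This set is bounded, and it is weakly sequentially closed by Lemma 3(b). By reflexivity and the Eberlein–Šmulian theorem, it is weakly compact.

Let $x=\sum_it_iy_i$ be a convex combination of points of $K_r$, and put $\eta=w(x)$. If every $F(x,y_i)$ contained a point where $\eta$ is negative, (1) would fail. So $\eta F(x,y_i)\ge0$ for some $i$, and $(F_1^\xi)$ gives $x\in G(y_i)$. Now apply Lemma 1 in the weak topology. □

**Theorem 1** *Let $K$ be a nonempty closed convex subset of a real reflexive Banach space, with $\operatorname{int}(\operatorname{barr}K)\neq\varnothing$, and let $F$ satisfy Assumption 1. The following are equivalent:*

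(i) *$S_W^P$ is nonempty and bounded;*

(ii) *$S_\xi^D$ is nonempty and bounded for every $\xi\in C^{*0}$;*

(iii) $\bigcup_{\xi\in C^{*0}}R_1^\xi=\{0\}$.

*If $(F_3^\xi)$ holds, they are also equivalent to:*

(iv) *$S_\xi^P$ is nonempty and bounded for every $\xi\in C^{*0}$.*

*Proof* **(i) ⇒ (ii).** Fix $\xi\in C^{*0}$. By (3), $S_\xi^D$ is bounded, so we only need a point in it. By Lemma 4, there are $x_0\in S_W^P$ and $\xi_0\in C^{*0}$ with $x_0\in S_{\xi_0}^D$. Choose $r$ with $h\le r-1$ on $S_W^P$, and define on $K_r$

$$w(x)=(1-\tau(x))\,\xi+\tau(x)\,\xi_0,\qquad\tau(x)=\max\{0,\,h(x)-r+1\}.$$

Thus $w=\xi$ on $S_W^P$, and $w=\xi_0$ where $h=r$. Since $h$ is weakly continuous, Lemma 6 applies and gives a point $\bar x$.

Suppose that $h(\bar x)=r$. Then $w(\bar x)=\xi_0$, so by Lemma 3(a) the segment $[x_0,\bar x]$ lies in $H_{\xi_0}(y)$ for every $y\in K_r$. This segment contains a point where $h=r-\tfrac12$. By Lemma 5 that point belongs to $S_W^P$, contrary to the choice of $r$.

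So $h(\bar x)<r$, and Lemma 5 gives $\bar x\in S_{w(\bar x)}^D\cap S_W^P$. Since $w=\xi$ on $S_W^P$, we conclude that $\bar x\in S_\xi^D$.

**(ii) ⇒ (iii).** By $(F_0)$, $0\in R_1^\xi$. Let $d\in R_1^\xi$, $x\in S_\xi^D$, $y\in K$ and $s>t>0$. Both $x$ and $y+sd$ lie in $H_\xi(y)$, so

$$\Bigl(1-\frac ts\Bigr)x+\frac ts\,(y+sd)\in H_\xi(y).$$

Letting $s\to\infty$, Lemma 3(b) gives $x+td\in H_\xi(y)$. Hence $x+td\in S_\xi^D$ for all $t>0$, and boundedness forces $d=0$.

**(iii) ⇒ (i).** Suppose that (i) fails. Then for every large $n$ there are $x_n\in K$ and $\xi_n\in C^{*0}$ with

$$h(x_n)\ge n\qquad\text{and}\qquad x_n\in H_{\xi_n}(y)\ \text{ for all }y\in K_n.$$

Indeed, if $S_W^P$ is unbounded, this follows from Lemma 4. If $S_W^P$ is empty, apply Lemma 6 on $K_n$ with a constant weight; Lemma 5 then forces $h(x_n)=n$.

The vectors $x_n/h(x_n)$ lie in the unit ball, so along a subsequence they converge weakly to some $d$. The linear part of $h$ takes the value $\lim\,(h(x_n)-h(0))/h(x_n)=1$ at $d$, so $d\ne0$. Let $\xi\in C^{*0}$ be a weak\* cluster point of the corresponding subsequence of $(\xi_n)$.

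Fix $y\in K$ and $t>0$. For large $n$, Lemma 3(a) gives

$$y+\frac{t}{h(x_n)}(x_n-y)\in H_{\xi_n}(y).$$

Along the subsequence these points converge weakly to $y+td$, so $y+td\in H_\xi(y)\subseteq K$ by Lemma 3(b). Thus $0\ne d\in R_1^\xi$, and (iii) fails.

Finally, under $(F_3^\xi)$, statements (ii) and (iv) coincide by (3). □

**Remark 1** Theorem 3 of Preechasilp and Wangkeeree (2016) is the equivalence (i) ⇔ (iv), and their Theorem 4 adds (iii). Theorem 1 proves (i) ⇔ (iii) under their printed hypotheses. It proves the equivalence with (iv) under $(F_3^\xi)$, which their proof uses through their Corollary 2.

The next example shows that, with $(F_3)$ in place of $(F_3^\xi)$, neither of (i) and (iv) implies the other.

**Example 1** Let $X=Y=\mathbb R^2$, $C=\mathbb R_+^2$, $e=(1,1)$ and $K=[-1,1]\times I$, where $I$ is $[0,\tfrac12]$ or $[0,\infty)$. In both cases $\operatorname{barr}K$ has interior points, and $C^{*0}=\{(1-s,s):0\le s\le1\}$ is compact.

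Put $\theta(v)=2v/(1+v^2)\in[0,1]$. For $x=(u,v)$ and $y=(u',v')$ in $K$, define

$$F(x,y)=\{(u'-u)\,b(x)\},\qquad b(x)=\begin{cases}(1,1),&u>0,\\(\theta(v),\,\theta(v)-1),&u=0,\\(-1,-1),&u<0.\end{cases}$$

Condition $(F_0)$ is clear, and $(F_2)$ and $(F_4)$ hold because $F(x,\cdot)$ is single-valued and affine. If $u<u'$, then $b(x)\le b(y)$ componentwise. Hence $F(x,y)+F(y,x)\subseteq-C$ for all $x,y\in K$, which gives $(F_1^\xi)$. Moreover, $F(x,y)$ misses $-\operatorname{int}C$ exactly when $u(u'-u)\ge0$. This proves $(F_3)$ and shows that

$$S_W^P=\{0\}\times I.$$

For $\xi=(1-s,s)$ we have $\xi(b(0,v))=\theta(v)-s$. Since $S_\xi^P\subseteq S_W^P$ and $u'$ can have either sign,

$$S_\xi^P=\{(0,v):v\in I,\ \theta(v)=s\}.$$

- If $I=[0,\tfrac12]$, then $S_W^P$ is nonempty and bounded, but $S_\xi^P=\varnothing$ for $\xi=(0,1)$. So (i) holds and (iv) fails.
- If $I=[0,\infty)$, then every $S_\xi^P$ has one or two points, but $S_W^P$ is unbounded. So (iv) holds and (i) fails.

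## Conclusions

For problems satisfying Assumption 1, on a closed convex subset of a reflexive Banach space whose barrier cone has interior points, the scalarization and recession criteria follow from one KKM lemma with a variable weight and one passage to a recession direction. The criterion with the dual scalar problems holds under the hypotheses printed by Preechasilp and Wangkeeree (2016). The criterion with the primal scalar problems holds under $(F_3^\xi)$, and Example 1 shows that $(F_3)$ cannot replace this condition. Their separate stability theorem is not treated here.
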